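\documentclass[envcountsame,runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cn}[1]{\mathsf{#1}}
\newcommand{\cert}[1]{[\mathsf{#1}]}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Rmc}{\mathcal{R}}
\newcommand{\Smc}{\mathcal{S}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Gmc}{\mathcal{G}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uy}{\underline{y}}
\newcommand{\ud}{\underline{d}}
\newcommand{\ue}{\underline{e}}
\newcommand{\ISA}{\sqsubseteq}
\newcommand{\all}{\mathrm{all}}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\Rig}{\mathsf{Rig}}
\newcommand{\Sem}{\mathsf{Sem}}
\newcommand{\ALCIN}{\ensuremath{\mathcal{ALCIN}}}
\newcommand{\RDFS}{\ensuremath{\mathit{RDFS}_{+}}}
\newcommand{\PSpace}{\textsc{PSpace}}

\begin{document}

\title{Safety Verification of Data-Aware Processes under \ALCIN{} Ontologies
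Realises Every Recursively Enumerable Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Safety under Ontologies Realises Every R.E.\ Degree}
\institute{}
\maketitle

\begin{abstract}
Safety of simple artifact systems over an ontology in \RDFS, a slight extension
of RDFS, is decidable in \PSpace{} because such ontologies admit a model
completion. We ask what happens over a fixed ontology in a more expressive
description logic. We exhibit one \ALCIN{} ontology of depth two such that, by
adding \RDFS{} axioms to it, the safety problem can be given any recursively
enumerable Turing degree. It can also be made complete for \PSpace,
\textsc{ExpSpace}, or arbitrarily large space classes. The complexity over all
models and the complexity over finite models can be prescribed independently.
In these problems the ontology is fixed, while the process and its number of
variables are part of the input. It follows that the \ALCIN{} ontologies with
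decidable safety form a $\Sigma^0_3$-complete set. Moreover, safety can be in
\PSpace{} although no theory in a finite function-free signature with the same
satisfiable constraints has a model completion.
\end{abstract}

\section{Introduction}

A data-aware process makes its decisions by querying background information,
and it should be correct however that information turns out. For artifact
systems over a read-only database, this parameterised verification problem has
two familiar outcomes. It is in \PSpace{} under suitable amalgamation or
quantifier elimination assumptions~\cite{BST13,CGGMR20}, and it becomes
undecidable with functional dependencies~\cite{DHPV09,DDV12}. Calvanese,
Gianola, Mazzullo and Montali~\cite{CGMM21,CGMM23} replaced the database by a
description logic (DL) ontology and required safety in all of its models,
finite or not. They proved a \PSpace{} bound for \emph{simple artifact systems}
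(SASs) over the DL \RDFS. Their argument rests on decidable constraint
satisfiability and on the existence of a model completion, and they proposed
to build a general framework for other DLs on these two conditions. This raises
three questions. For which ontologies is safety decidable? Is a model
completion always the reason? Does it matter that infinite models are allowed?

In this paper, we study these questions for \ALCIN, a fragment of OWL~DL. We
construct one ontology $\Omc_0$ of depth two and consider the ontologies
$\Omc_0\cup\Rmc$, where $\Rmc$ is an \RDFS{} TBox. Each of them has its own
safety problem, whose input is a SAS and a description of its undesired
states. We prove the following.
\begin{enumerate}
\item These problems realise every recursively enumerable (r.e.) Turing degree,
and no \ALCIN{} ontology yields any other degree. They also include complete
problems for \PSpace, for each $j$-\textsc{ExpSpace}, and for space classes
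beyond any given computable bound. The degree or class can be chosen separately
for all models and for finite models (Theorem~\ref{thm:main}).
\item The set of \ALCIN{} ontologies with decidable safety is
$\Sigma^0_3$-complete, so no algorithmically checkable condition characterises
it (Theorem~\ref{thm:meta}).
\item Safety can be in \PSpace{} although no theory in a finite function-free
signature with the same satisfiable constraints has a model completion
(Theorem~\ref{thm:nomc}).
\end{enumerate}
All lower bounds use SASs in the format of~\cite{CGMM21}, with equality-free
guards over the signature of the ontology. They need an unbounded number of
artifact variables. All upper bounds allow arbitrary quantifier-free guards,
with equality and additional names.

More in detail, the difficulty is to give a process a prescribed amount of
memory and no more. Functional roles provide memory, since a functional path
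can be read twice. In $\Omc_0$, the relevant roles need be functional only at
elements that carry no \emph{certificate}, and a guard cannot directly test
that a certificate is absent. A process can only exhibit a structure in which
every certificate would be inconsistent. One kind of certificate is available
on any functional structure that is not a complete grid. A second kind uses
parity constraints on the first $n$ columns of a grid, and is always available
against a process that inspects fewer than $n$ elements at a time. The TBox
$\Rmc$ ties the side of the grid to the running time of a Turing machine on
input $n$. A process thus gains large memory from the halting computations on
small inputs, and from nothing else.

The closest earlier work concerns query answering over a fixed ontology. Lutz
and Wolter~\cite{LW17} showed that $\mathcal{ALCF}$ has no
\textsc{PTime}/\textsc{coNP} dichotomy unless $\textsc{PTime}=\textsc{NP}$, and
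Hernich et al.~\cite{HLPW17} obtained such results at depth two. From them we
borrow two ideas: concepts that a query cannot see, and the use of these
concepts to detect grid cells that do not close. In their setting the data is
the input and the problems lie in \textsc{coNP}. Here the data ranges over all
models, and the main task is to prevent the simulation of arbitrary machines.
Our parity constraints are Tseitin's~\cite{Tse68}, and we move their violation
as in pebble-game lower bounds~\cite{CFI92,ABD09}. Our search procedure follows
the amalgamation method of Boja\'nczyk, Segoufin and Toru\'nczyk~\cite{BST13}.
Results of a similar shape are known for word problems of finitely presented
groups~\cite{Boo66} and for automata with an arbitrarily specified storage
mechanism~\cite{RV22}. We know of no earlier fixed DL ontology whose safety
problem is decidable but outside \PSpace, or has an intermediate degree.

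The main text gives proof sketches, and the appendix gives complete proofs.

\section{Preliminaries}

We first fix our first-order (FO) terminology and then recall the two DLs that
we use.

\subsection{First-Order Logic Preliminaries}

Signatures consist of \emph{concept names} (unary predicates), \emph{role
names} (binary predicates), and \emph{individual names}. Substructures are
always induced. A \emph{constraint} is a conjunction of literals. As
in~\cite{CGMM21}, a \emph{model completion} of a universal theory $T$ is a
theory $T^*\supseteq T$ in the same signature that has quantifier elimination
and such that every $T$-satisfiable constraint is $T^*$-satisfiable.

We treat two semantics at once, indexed by $\mu\in\{\all,\fin\}$. A
\emph{$\mu$-model} is an arbitrary model if $\mu=\all$, and a finite model if
$\mu=\fin$.

\subsection{Description Logics Preliminaries}

A \emph{role} $R$ is a role name $P$ or its inverse $P^-$. The \ALCIN{}
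concepts are
\[
C ::= \top \mid A \mid \lnot C \mid C\sqcap C \mid \exists R.C \mid
({\leq}\,m\,R),
\]
where $A$ is a concept name, and $({\leq}\,m\,R)$ holds at the elements with at
most $m$ $R$-successors. The other constructors and the abbreviations $\bot$,
$\sqcup$, $\forall R.C$ have their usual meaning. A \emph{TBox} is a finite set
of \emph{concept inclusions} (CIs) $C\ISA D$, and $C\equiv D$ abbreviates two
CIs. A CI $C\ISA D$ \emph{holds at} the elements of $\lnot C\sqcup D$. An
\emph{ABox} is a finite set of ground literals, and an \emph{ontology} consists
of a TBox and an ABox. Its \emph{depth} is the maximal nesting of $\exists$,
$\forall$ and $\leq$. We write $\Sigma_\Omc$ for the signature of $\Omc$.

An \emph{\RDFS{} CI} has the form $C\ISA A$ or $C\ISA\lnot A$, where $C$ is
$A_1\sqcap\dots\sqcap A_m$ with $m\geq1$, or $\exists R.\top$, or
$\exists R.A_1$. We do not need the role inclusions of \RDFS.

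\begin{example}\label{ex:waiver}
The CI
\[
\cn{Applicant}\sqcap\forall\cn{hasWaiver}.\bot\ISA({\leq}\,1\,\cn{appliesFor})
\]
allows an applicant without a waiver to apply for at most one job. On its own
it excludes no constraint, since any interpretation extends to a model in which
every applicant has a fresh waiver. The number restriction becomes observable
only when other axioms, such as
$\cn{Graduate}\ISA\forall\cn{hasWaiver}.\bot$, rule waivers out.
\hfill$\triangleleft$
\end{example}

\section{Basic Model-Theoretic Properties}\label{sec:model}

In this section, we define $\Omc_0$ and prove the properties of its models on
which the verification results depend.

\subsection{The Ontology}

The roles $r$ and $s$ lead right and up in a grid. The role $h$ plays the part
of $\cn{hasWaiver}$, and the roles $f,g$ distinguish finite from infinite
models. The \emph{certificate names} are the concept names
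$\cn{E},\cn{W},\cn{N},\cn{S},\cn{U},\cn{V}$, and $\cn{K}_{c,i}$ for
$1\leq c\leq3$ and $0\leq i\leq3$. For a certificate name $X$, we abbreviate
\[
[X]:=\exists h.X,\quad \Rig:=\forall h.\bot,\quad
\cn{Org}:=\cn{Left}\sqcap\cn{Bot},\quad
\Omega:=\exists f.(\forall f.\bot\sqcap\forall g^-.\bot).
\]
Elements of $\Rig$ are \emph{rigid}, and elements of $\cn{Org}$ are
\emph{origins}. We write $\cn{Odd}$ for the Boolean combination stating that an
odd number of $\cert{E},\cert{W},\cert{N},\cert{S}$ hold.

The ABox of $\Omc_0$ is $\{\lnot\cn{Bit}(a),\lnot\cn{Head}(a)\}$. Its TBox
begins with \emph{geometric} axioms:
\begin{gather}
\begin{gathered}
\cn{Left}\ISA\forall s.\cn{Left},\qquad \cn{Right}\ISA\forall s.\cn{Right},\\
\cn{Bot}\ISA\lnot\cn{Top}\sqcap\forall r.\cn{Bot},\qquad
\cn{Top}\ISA\forall r.\cn{Top},
\end{gathered}\tag{G1}\\[3pt]
\begin{gathered}
\cn{Left}\ISA\cn{Key},\qquad \cn{Right}\ISA\cn{Pad},\qquad
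\cn{Bot}\ISA\cn{Key}\sqcup\cn{Pad},\\
\cn{Key}\ISA\lnot\cn{Pad}\sqcap\forall s.\cn{Key},\qquad
\cn{Pad}\ISA\forall r.\cn{Pad}\sqcap\forall s.\cn{Pad},
\end{gathered}\tag{G2}\\[3pt]
\cn{Org}\ISA\cn{D},\quad \cn{D}\ISA\forall r.\cn{D}',\quad
\cn{D}'\ISA\forall s.\cn{D},\quad
\cn{D}\sqcap\cn{Top}\equiv\cn{D}\sqcap\cn{Right},\tag{G3}\\[3pt]
\cn{Org}\ISA\Sem_\all\sqcup\Sem_\fin,\qquad \Sem_\all\ISA\lnot\Sem_\fin.\tag{G4}
\end{gather}
For each $(B,R)$ among $(\cn{Left},r^-)$, $(\cn{Right},r)$, $(\cn{Bot},s^-)$,
$(\cn{Top},s)$, it has the \emph{rigidity} axioms
\begin{gather}
\Rig\ISA\forall R.\Rig\sqcap({\leq}\,1\,R),\tag{R1}\\
\Rig\sqcap B\equiv\Rig\sqcap\forall R.\bot.\tag{R2}
\end{gather}
The \emph{defect} axioms govern certificates that a structure is not a complete
grid. For $1\leq c\leq 3$, they are
\begin{gather}
\cert{U}\ISA\lnot\cn{Top}\sqcap(\cert{V}\sqcup\forall s.\cert{U}),\tag{D1}\\
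\cert{V}\ISA\lnot\cn{Right}\sqcap([\cn{K}_{1,0}]\sqcup[\cn{K}_{2,0}]\sqcup
[\cn{K}_{3,0}]\sqcup\forall r.\cert{V}),\tag{D2}\\[3pt]
\begin{gathered}
{}[\cn{K}_{c,0}]\ISA\forall r.[\cn{K}_{c,1}],\qquad
[\cn{K}_{c,1}]\ISA\forall s.[\cn{K}_{c,2}],\\
{}[\cn{K}_{c,2}]\ISA\forall r^-.[\cn{K}_{c,3}],\qquad
[\cn{K}_{c,3}]\ISA\forall s^-.\lnot[\cn{K}_{c,0}].
\end{gathered}\tag{D3}
\end{gather}
The \emph{parity} axioms describe a set of edges in the $\cn{Key}$ columns in
which only origins may have odd degree:
\begin{gather}
\cert{E}\ISA\forall r.\cert{W},\quad \cert{W}\ISA\forall r^-.\cert{E},\quad
\cert{N}\ISA\forall s.\cert{S},\quad \cert{S}\ISA\forall s^-.\cert{N},\tag{P1}\\
\cert{W}\ISA\cn{Key}\sqcap\lnot\cn{Left},\qquad \cert{S}\ISA\lnot\cn{Bot},\qquad
\cert{N}\ISA\lnot\cn{Top},\tag{P2}\\
\cn{Odd}\ISA\cn{Org}.\tag{P3}
\end{gather}
The last two axioms list the options of an origin and ensure that $\Omega$ is
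empty in finite models:
\begin{gather}
\cn{Org}\ISA\cert{U}\sqcup\cn{Odd}\sqcup(\Sem_\fin\sqcap(\Rig\sqcup\Omega))
\sqcup(\Sem_\all\sqcap\Rig\sqcap\Omega),\tag{O}\\
\forall f.\bot\ISA\exists g.\forall f.\bot\sqcap({\leq}\,1\,g^-).\tag{I}
\end{gather}
Thus $\Omc_0$ has depth two and uses no number other than $1$.

A finite set $\Rmc$ of \RDFS{} CIs is \emph{admissible} if its role names are
among $r,s$ and it mentions no certificate name and neither $\cn{Bit}$ nor
$\cn{Head}$. For the rest of this section, $\Rmc$ is admissible and
$\Omc=\Omc_0\cup\Rmc$.

\subsection{Flattening and Amalgamation}

The \emph{flattening} $\Omc^\mu$ is obtained from $\Omc$ as follows. We treat
$\Rig$ and each $[X]$ as fresh concept names, called \emph{hidden}, and add,
for each certificate name $X$,
\begin{equation}
\exists h.X\ISA[X],\qquad [X]\ISA\lnot\Rig,\qquad
\exists h.\top\ISA\lnot\Rig.\tag{H}
\end{equation}
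We drop (I), and we replace $\Omega$ by $\top$ if $\mu=\all$ and by $\bot$ if
$\mu=\fin$. Hidden names are only a proof device. They occur neither in $\Omc$
nor in any process.

\begin{lemma}\label{lem:flat}
(i) Every $\mu$-model of $\Omc$ expands to a model of $\Omc^\mu$.
(ii) Every finite model of $\Omc^\mu$, with its hidden names forgotten, is a
substructure of a $\mu$-model of $\Omc$.
\end{lemma}

A \emph{rigid component} is a connected component of the undirected graph of
$r$- and $s$-edges that contains a rigid element. By (R1), in a model all its
elements are rigid, and $r,s$ are partial injections on it. A set is
\emph{closed} if it contains the values of the individual names under
consideration and includes every rigid component that it meets. We write
$\Jmc\langle B\rangle$ for the substructure of $\Jmc$ on the least closed set
including $B$.

\begin{lemma}\label{lem:amalg}
(i) If $\Jmc$ satisfies the ABox and all CIs of $\Omc^\mu$ hold at every element
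of a closed set $B$, then $\Jmc\langle B\rangle\models\Omc^\mu$.
(ii) If two models of $\Omc^\mu$ intersect in a common substructure that is
closed in both, then their union is a model of $\Omc^\mu$ in which both are
closed substructures.
\end{lemma}

\begin{proof}[Sketch, Lemmas~\ref{lem:flat} and~\ref{lem:amalg}]
Hidden names are realised by fresh $h$-successors, as in
Example~\ref{ex:waiver}. Each axiom of $\Omc^\mu$ constrains a single element,
a single edge, or the neighbours of a rigid element. \qed
\end{proof}

\subsection{Forcing and Releasing Grids}

For $1\leq n<\ell$, the \emph{grid} $\Gmc(n,\ell)$ with \emph{key} $n$ and
\emph{side} $\ell$ has domain $\{1,\dots,\ell\}^2$. The role $r$ increments the
first coordinate and $s$ increments the second. The names $\cn{Left}$,
$\cn{Right}$, $\cn{Bot}$, $\cn{Top}$ mark the four borders, $\cn{Key}$ marks the
first $n$ columns, and $\cn{Pad}$ marks the others. The \emph{spectrum}
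$\Sp_\mu$ of $\Rmc$ is the set of pairs $(n,\ell)$ for which the remaining
concept names can be interpreted on $\Gmc(n,\ell)$ so that (G1)--(G4) and $\Rmc$
hold and $(1,1)\in\Sem_\mu$. We put
\[
\sigma_\mu(k)=\sup\bigl(\{1\}\cup\{\ell\mid (n,\ell)\in\Sp_\mu
\text{ for some } n\leq k\}\bigr).
\]

The following notions make sense in any interpretation. The elements that they
mention need not be distinct.
\begin{itemize}
\item An element $x$ \emph{commutes} if
$r(x,y_1)\land s(y_1,y_2)\land s(x,y_3)\land r(y_3,y_2)$ holds for some
$y_1,y_2,y_3$.
\item It is \emph{good} if it starts an $r$-path, possibly of length $0$, that
ends in $\cn{Right}$ and whose non-final elements commute.
\item It is \emph{swept} if it starts an $s$-path, possibly of length $0$, that
ends in $\cn{Top}$ and whose non-final elements are good.
\item For $n\geq1$, an \emph{$n$-ladder} from $x$ is an array $(y_{ij})$, with
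$1\leq i\leq n+1$ and $1\leq j\leq m$ for some $m\geq2$, such that $y_{11}=x$,
the atoms $r(y_{ij},y_{i+1,j})$ and $s(y_{ij},y_{i,j+1})$ hold whenever the
indices are in range, and $y_{ij}$ is in $\cn{Left}$ iff $i=1$, in $\cn{Key}$
iff $i\leq n$, in $\cn{Bot}$ iff $j=1$, and in $\cn{Top}$ iff $j=m$.
\end{itemize}
We call $x$ \emph{$(\mu,n)$-verified} if it is in $\Sem_\mu$, is swept, and has
an $n$-ladder.

\begin{lemma}[Forcing]\label{lem:force}
(i) In a model of $\Omc^\mu$, every $(\mu,n)$-verified element is the origin of
a rigid component that is a copy of $\Gmc(n,\ell)$, for some
$(n,\ell)\in\Sp_\mu$.
(ii) If $(n,\ell)\in\Sp_\mu$, then $\Gmc(n,\ell)$, with any interpretation of
$\cn{Bit}$ and $\cn{Head}$, expands to a model of the TBox of $\Omc^\mu$ in
which $(1,1)$ is $(\mu,n)$-verified.
\end{lemma}

\begin{proof}[Sketch]
Being swept excludes $\cert{U}$, and a ladder excludes $\cn{Odd}$ by double
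counting. So (O) makes the element rigid, and its component is then a grid.
\qed
\end{proof}

We now come to the main technical result of the section. It says that an
observer who sees at most $k$ elements at a time can force no rigid components
other than the grids of the spectrum with key at most $k$.

\begin{theorem}[Release]\label{thm:release}
Let $\Imc\models\Omc^\mu$, and let $B_0,\dots,B_m$ be sets of at most $k$
elements of $\Imc$, each containing the values of the individual names. There
are finite models $\Jmc_0,\dots,\Jmc_m$ of $\Omc^\mu$ such that:
\begin{enumerate}
\item[(a)] $\Jmc_t=\Jmc_t\langle B_t\rangle$ and, apart from the hidden names,
$\Jmc_t$ is a substructure of $\Imc$;
\item[(b)] every rigid component of $\Jmc_t$ is a copy of some $\Gmc(n,\ell)$
with $(n,\ell)\in\Sp_\mu$ and $n\leq k$;
\item[(c)] $\Jmc_t\langle C\rangle=\Jmc_{t+1}\langle C\rangle$ for all $t<m$ and
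all $C\subseteq B_t\cap B_{t+1}$.
\end{enumerate}
In particular, $\Jmc_t$ has at most $k\cdot\sigma_\mu(k)^2$ elements.
\end{theorem}

\begin{proof}[Sketch]
Rigid components without a swept origin receive defect certificates. A grid
with key larger than $k$ receives parity certificates that are correct except
at one element. As $t$ increases, this element is moved along rows and columns
that avoid $B_t$, so it is never observed. \qed
\end{proof}

It remains to program the spectra. By a \emph{clock} we mean a deterministic
Turing machine with one tape, infinite to the right, that never moves off the
left end and makes at least $n$ steps on input $1^n$, for $n\geq1$.

\begin{lemma}\label{lem:spectra}
From two clocks $M_\all$ and $M_\fin$ one can compute an admissible $\Rmc$ such
that, for both $\mu$,
\[
\Sp_\mu=\{(n,t+1)\mid n\geq 1 \text{ and } M_\mu \text{ halts on } 1^n
\text{ after exactly } t \text{ steps}\}.
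\]
\end{lemma}

\begin{proof}[Sketch]
The CIs derive the successive configurations on the rows of the grid and
require the first halting configuration to lie on the top row. \qed
\end{proof}

\section{Ontology-Based Data-Aware Processes}\label{sec:sas}

We now define the verification problems, relate them to the spectra, and derive
the main results.

\subsection{DL-Based Simple Artifact Systems}

A \emph{SAS} over an ontology $\Omc$ is a tuple
$\Smc=(\Omc,\ux,\iota,\{\tau_1,\dots,\tau_p\})$. Here $\ux$ is a tuple of
\emph{artifact variables}, the \emph{initial formula} $\iota$ is
$\bigwedge_i x_i=a_i$ for individual names $a_i$, and each \emph{transition}
$\tau_j(\ux,\ux')$ has the form $\exists\uy\,\theta_j(\ux,\uy,\ux')$ with
$\theta_j$ quantifier-free. An \emph{instance} is a pair $(\Smc,\nu)$, where
the quantifier-free formula $\nu(\ux)$ describes the undesired states. These
formulas may use equality and any concept, role and individual names. The
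instance is \emph{$\mu$-unsafe} if some formula
\begin{equation}
\iota(\ux^0)\land\tau_{j_1}(\ux^0,\ux^1)\land\dots\land
\tau_{j_m}(\ux^{m-1},\ux^m)\land\nu(\ux^m),\qquad m\geq0,\tag{$\star$}
\end{equation}
is satisfiable in a $\mu$-model of $\Omc$. For fixed $\Omc$, the \emph{safety
problem} $\Safe_\mu(\Omc)$ is the set of instances over $\Omc$ that are not
$\mu$-unsafe. The \emph{width} of an instance is $2|\ux|$, plus the maximal
length of a tuple $\uy$, plus the number of individual names in the instance
and its ontology.

This definition includes that of~\cite{CGMM21}, whose case-defined updates can
be written as quantifier-free formulas. An instance is \emph{basic} if it uses
only $\Sigma_\Omc$, the formula $\nu$ is a conjunction of equality-free
literals, and each $\theta_j$ consists of such a conjunction over $\ux,\uy$
(the \emph{guard}) and one update $x_i'=z_i$ for each $i$, with $z_i$ in $\ux$
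or $\uy$. Basic instances are in the format of~\cite{CGMM21}.

\begin{example}\label{ex:walk}
The basic transition
\[
\exists y_1y_2y_3\,\bigl(r(x,y_1)\land s(y_1,y_2)\land s(x,y_3)\land
r(y_3,y_2)\land x'=y_1\bigr)
\]
can be iterated from a value of $x$ until $\cn{Right}(x)$ holds if and only if
that value is good. \hfill$\triangleleft$
\end{example}

\subsection{Bounded Search and Simulation}

Let $\Omc=\Omc_0\cup\Rmc$ with $\Rmc$ admissible. The following nondeterministic
procedure receives an instance of width $k$ and a number $\ell\geq1$. In it, a
\emph{small model} is a model of $\Omc^\mu$ with at most $k\ell^2$ elements,
over the symbols of $\Omc^\mu$ and of the instance.

\medskip\noindent\textbf{Algorithm 1 (bounded search).}
\begin{enumerate}
\item Guess a small model $\Jmc$ and a tuple $\ud$ with $\Jmc\models\iota[\ud]$.
\item If $\Jmc\models\nu[\ud]$, return \textsf{unsafe}.
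\item Guess a small model $\Jmc'$, tuples $\ue,\ue'$ that satisfy some
transition in $\Jmc'$, and an isomorphism from $\Jmc\langle\ud\rangle$ onto
$\Jmc'\langle\ue\rangle$ that maps $\ud$ to $\ue$.
\item Replace $(\Jmc,\ud)$ by $(\Jmc',\ue')$ and go to Line~2.
\end{enumerate}

A \emph{binary machine} is a deterministic Turing machine with tape alphabet
$\{0,1\}$, started on the first cell of an all-zero tape that is infinite to
the right.

\begin{theorem}\label{thm:transfer}
Fix an admissible $\Rmc$ and $\mu\in\{\all,\fin\}$.
\begin{enumerate}
\item[(i)] If $\ell\geq\sigma_\mu(k)$, then an instance of width $k$ is
$\mu$-unsafe iff Algorithm~1 can return \textsf{unsafe}. Whether it can do so
is decidable in space polynomial in $\ell$ and the size of the instance.
\item[(ii)] From $1^n$ and a binary machine $N$ one can compute in polynomial
time a basic instance that is $\mu$-unsafe iff, for some $\ell$ with
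$(n,\ell)\in\Sp_\mu$, the machine $N$ accepts using only its first $\ell$ cells.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
In (i), soundness follows by amalgamating the guessed models, and completeness
follows from Theorem~\ref{thm:release}. In (ii), the process stores each
configuration of $N$ on the bottom row of a grid whose origin it has checked to
be $(\mu,n)$-verified. By Lemma~\ref{lem:force}, this row can be read again
reliably. \qed
\end{proof}

\subsection{The Possible Complexities of Safety}

A \emph{proper bound} is a nondecreasing function $\beta$ with $\beta(n)\geq n$
that is computable from $1^n$ in time polynomial in $\beta(n)$ and satisfies
$\beta(n)^2\leq\beta(n^c)$ for some constant $c$ and all $n\geq2$. Let
$\textsc{Space}[\beta]=\bigcup_{d}\textsc{DSpace}(\beta(n^d))$. The bounds
$n,2^n,2^{2^n},\dots$ give \PSpace, \textsc{ExpSpace}, 2-\textsc{ExpSpace}, and
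so on. Every computable function $\gamma$ is eventually dominated by a proper
bound: take $\beta(1)=2$, and let $\beta(n+1)$ be $\beta(n)^2+\gamma(n+1)$ plus
the time needed to compute $\gamma(n+1)$.

\begin{theorem}\label{thm:main}
For each $\mu\in\{\all,\fin\}$, choose independently either an r.e.\ set $X_\mu$
or a proper bound $\beta_\mu$. There is an admissible \RDFS{} TBox $\Rmc$,
computable from machines for these choices, such that for both $\mu$ the
problem $\Safe_\mu(\Omc_0\cup\Rmc)$ is
\begin{enumerate}
\item[(i)] Turing equivalent to $X_\mu$, if a set was chosen;
\item[(ii)] complete for $\textsc{Space}[\beta_\mu]$ under polynomial-time
many-one reductions, if a bound was chosen.
\end{enumerate}
The same holds for the restrictions to basic instances. Conversely, for every
\ALCIN{} ontology $\Omc$ and both $\mu$, the complement of $\Safe_\mu(\Omc)$ is
r.e., uniformly in $\Omc$.
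\end{theorem}

\begin{proof}[Sketch]
Apply Lemma~\ref{lem:spectra} to a clock that halts exactly on $X_\mu$, or to
one that runs for about $\beta_\mu(n)$ steps. In the first case, $k$ queries to
$X_\mu$ suffice to compute $\sigma_\mu(k)$. Both directions then follow from
Theorem~\ref{thm:transfer}. \qed
\end{proof}

By the Friedberg--Muchnik theorem~\cite{Soa87}, some ontology therefore has an
undecidable safety problem to which the halting problem does not reduce. There
is also an ontology for which safety is \PSpace-complete over all models and
undecidable over finite models, and one for which the reverse holds.

\begin{theorem}\label{thm:meta}
For each $\mu$, the set of \ALCIN{} ontologies $\Omc$ such that
$\Safe_\mu(\Omc)$ is decidable is $\Sigma^0_3$-complete. Hardness holds already
for the ontologies $\Omc_0\cup\Rmc$ with $\Rmc$ admissible.
\end{theorem}

The next theorem shows that a model completion is not necessary for \PSpace{}
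verification, even if the ontology may first be reaxiomatised with finitely
many auxiliary predicates.

\begin{theorem}\label{thm:nomc}
There is an admissible $\Rmc$ such that $\Safe_\all(\Omc)$ is \PSpace-complete
for $\Omc=\Omc_0\cup\Rmc$, and the following holds. Let $T$ be any FO theory in
a signature including $\Sigma_\Omc$ that has the same satisfiable
$\Sigma_\Omc$-constraints as $\Omc$. Then infinitely many formulas in one free
variable are pairwise inequivalent modulo $T$. In particular, if $T$ is
universal and its signature is finite and function-free, then $T$ has no model
completion.
\end{theorem}

\begin{proof}[Sketch, Theorems~\ref{thm:meta} and~\ref{thm:nomc}]
The first follows from the effectiveness of Theorem~\ref{thm:main}. For the
second, take $\beta_\all(n)=n$. The elements of arbitrarily large forced grids
are distinguished by their distance from the right border. \qed
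\end{proof}

\begin{remark}\label{rem:alci}
Number restrictions cannot be dropped. For each ontology without them, the two
safety problems coincide and are in \PSpace. This is essentially a combination
of~\cite{BST13} with the type constructions of~\cite{LW17}, and the appendix
recalls the argument. \hfill$\triangleleft$
\end{remark}

\section{Conclusions}

We have determined the Turing degrees of safety problems over \ALCIN{}
ontologies. They are exactly the r.e.\ degrees, and the finite and unrestricted
semantics can have any two of them. The decidable cases include complete
problems for arbitrarily large space classes. All these cases arise from one
ontology of depth two by varying only \RDFS{} axioms. For \ALCIN{} and the DLs
containing it, a framework of the kind proposed in~\cite{CGMM21} can therefore
offer checkable sufficient conditions for decidability, but no checkable exact
one.

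The ontologies above are designed for the proof, and we make no claim about how
often such behaviour occurs in practice. Two questions remain. For the
ontologies of Theorem~\ref{thm:main}, the instances of each fixed width form a
problem in \PSpace. We do not know whether other ontologies give intermediate
degrees at a fixed width. We also do not know whether inverse roles can be
avoided.

\begin{thebibliography}{99}

\bibitem{ABD09}
Atserias, A., Bulatov, A., Dawar, A.: Affine systems of equations and counting
infinitary logic. Theor. Comput. Sci. 410(18) (2009)

\bibitem{BST13}
Boja\'nczyk, M., Segoufin, L., Toru\'nczyk, S.: Verification of database-driven
systems via amalgamation. In: Proc. of PODS (2013)

\bibitem{Boo66}
Boone, W.W.: Word problems and recursively enumerable degrees of unsolvability.
A sequel on finitely presented groups. Ann. of Math. 84 (1966)

\bibitem{CFI92}
Cai, J.-Y., F\"urer, M., Immerman, N.: An optimal lower bound on the number of
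variables for graph identification. Combinatorica 12(4) (1992)

\bibitem{CGGMR20}
Calvanese, D., Ghilardi, S., Gianola, A., Montali, M., Rivkin, A.: SMT-based
verification of data-aware processes: a model-theoretic approach. Math. Struct.
Comput. Sci. 30(3) (2020)

\bibitem{CGMM21}
Calvanese, D., Gianola, A., Mazzullo, A., Montali, M.: SMT-based safety
verification of data-aware processes under ontologies (extended version).
arXiv:2108.12330 (2021)

\bibitem{CGMM23}
Calvanese, D., Gianola, A., Mazzullo, A., Montali, M.: SMT safety verification
of ontology-based processes. In: Proc. of AAAI (2023)

\bibitem{DDV12}
Damaggio, E., Deutsch, A., Vianu, V.: Artifact systems with data dependencies
and arithmetic. ACM Trans. Database Syst. 37(3) (2012)

\bibitem{DHPV09}
Deutsch, A., Hull, R., Patrizi, F., Vianu, V.: Automatic verification of
data-centric business processes. In: Proc. of ICDT (2009)

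\bibitem{GOR97}
Gr\"adel, E., Otto, M., Rosen, E.: Two-variable logic with counting is
decidable. In: Proc. of LICS (1997)

\bibitem{HLPW17}
Hernich, A., Lutz, C., Papacchini, F., Wolter, F.: Dichotomies in
ontology-mediated querying with the guarded fragment. In: Proc. of PODS (2017).
arXiv:1804.06894

\bibitem{LW17}
Lutz, C., Wolter, F.: The data complexity of description logic ontologies. Log.
Methods Comput. Sci. 13(4) (2017)

\bibitem{RV22}
Rubtsov, A., Vyalyi, M.: Automata equipped with auxiliary data structures and
regular realizability problems. arXiv:2210.03934 (2022)

\bibitem{Soa87}
Soare, R.I.: Recursively Enumerable Sets and Degrees. Springer (1987)

\bibitem{Tse68}
Tseitin, G.S.: On the complexity of derivation in propositional calculus. In:
Studies in Constructive Mathematics and Mathematical Logic, Part II (1968)

\end{thebibliography}

\appendix
\section{Appendix}

\subsection*{Proofs for Section~\ref{sec:model}}

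\begin{proof}[of Lemma~\ref{lem:flat}]
(i) Interpret each hidden name as the concept that it replaces. Then (H) holds.
The concept $\Omega$ occurs only on the right of (O), and positively, so it may
be replaced by $\top$. If $\Omega$ is nonempty, there is an element $z_0$ of
$\forall f.\bot$ without a $g$-predecessor. By (I), it starts an infinite
$g$-path inside $\forall f.\bot$, and each element of this path has at most one
$g$-predecessor. The path therefore has no repetition. Hence $\Omega$ is empty
in a finite model, and there it may be replaced by $\bot$.

(ii) Let $\Jmc$ be a finite model of $\Omc^\mu$, and call its elements old. Add
an element $e$, an element $e_X$ for each certificate name $X$, and, only if
$\mu=\all$, elements $z_0,z_1,\dots$ The new elements belong to no concept name,
except that $e_X\in X$. Add exactly the following edges:
\begin{itemize}
\item $h$-edges to $e$ from all new elements and from all old elements outside
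$\Rig$;
\item $h$-edges to $e_X$ from all old elements in $[X]$;
\item $f$-edges to $e$ from all elements other than the $z_i$;
\item if $\mu=\all$, $f$-edges to $z_0$ from all old elements, and the $g$-edges
$(z_i,z_{i+1})$.
\end{itemize}
No edge between old elements is added, and the result is finite if $\mu=\fin$.
The concept $\forall f.\bot$ consists exactly of the $z_i$, so (I) holds. On old
elements, $\Omega$ is true if $\mu=\all$ and false if $\mu=\fin$. By (H), the
concepts $\exists h.X$ and $\forall h.\bot$ agree on old elements with the
hidden names $[X]$ and $\Rig$. Since $r$ and $s$ are unchanged, all CIs of $\Omc$
hold at old elements.

A new element has $e$ as its only $h$-successor, so it is neither rigid nor in
any $\exists h.X$. It has no $r$- or $s$-edges and belongs to no concept name
other than a certificate name. As $\Rmc$ is admissible, it falsifies the
left-hand side of every CI other than (I). \qed
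\end{proof}

\begin{proof}[of Lemma~\ref{lem:amalg}]
Set aside the conditions $\Rig\ISA({\leq}\,1\,R)$ and
$\Rig\sqcap\forall R.\bot\ISA B$ contained in (R1) and (R2). Every other
requirement of the TBox at an element $d$ is a conjunction of statements of the
forms ``$\varphi(d)$'' and ``$\psi(d,e)$ for every $R$-successor $e$ of $d$'',
where $\varphi,\psi$ are Boolean combinations of unary atoms. Such statements
pass to substructures. They also hold in the union in (ii), since each of its
edges lies in one of the two models and these agree on their intersection.

The conditions set aside depend only on the concept names of a rigid element
and on its $r$- and $s$-edges. In (i), closedness preserves these edges. In (ii),
a rigid element of the intersection has the same such edges in both models,
while any other element has edges from only one model. So the conditions hold,
and the rigid components of either model remain components of the union. \qed
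\end{proof}

The next two claims concern an arbitrary model of $\Omc^\mu$.

\medskip\noindent\emph{Claim 1.} No swept element is in $\cert{U}$.

\begin{proof}
Suppose that $x$ commutes, with witnesses $y_1,y_2,y_3$, and that
$x\in[\cn{K}_{c,0}]$. Then (D3) gives $y_i\in[\cn{K}_{c,i}]$ for $i=1,2,3$, and
then $x\notin[\cn{K}_{c,0}]$, a contradiction. So a commuting element is in no
$[\cn{K}_{c,0}]$. By (D2) and backward induction along the witnessing path, no
good element is in $\cert{V}$. By (D1) and a second backward induction, no swept
element is in $\cert{U}$. \qed
\end{proof}

\noindent\emph{Claim 2.} A rigid component with a swept origin $o$ is a copy of
some $\Gmc(n,\ell)$, with $o$ at position $(1,1)$. If $o\in\Sem_\mu$, then
$(n,\ell)\in\Sp_\mu$.

\begin{proof}
We write $r$ and $s$ as partial injections. Let $o=u_1,\dots,u_m$ witness that
$o$ is swept. By (G1), $o\notin\cn{Top}$, so $m\geq2$ and $o$ is good. Let its
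witnessing $r$-path have $w$ elements, and put $c(i,j)=r^{i-1}(u_j)$.

We show by induction on $j\leq m$ that $c(i,j)$ is defined for all $i\leq w$ and
that $c(w,j)\in\cn{Right}$. This holds for $j=1$. Suppose that it holds for some
$j<m$. By (R2), elements of $\cn{Right}$ have no $r$-successor, so the path
witnessing that $u_j$ is good is exactly $c(1,j),\dots,c(w,j)$. Thus, for $i<w$,
both $s(r(c(i,j)))$ and $r(s(c(i,j)))$ are defined, and they are equal.
Induction on $i$ gives $s(c(i,j))=c(i,j+1)$ for all $i\leq w$. Then
$c(w,j+1)\in\cn{Right}$ by (G1).

By (G1), also $c(1,j)\in\cn{Left}$, $c(i,1)\in\cn{Bot}$ and $c(i,m)\in\cn{Top}$.
By (R1) and (R2), the elements $c(i,j)$ have no further $r$- or $s$-edges, so
they exhaust the component. They are distinct, because exactly $i-1$ backward
$r$-steps and $j-1$ backward $s$-steps are possible from $c(i,j)$. By (R2), the
border names hold only on the corresponding borders.

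Let $\ell=\min(w,m)$. By (G3), $c(\ell,\ell)\in\cn{D}$. This element is in
$\cn{Top}$ or in $\cn{Right}$, hence in both, and so $w=m=\ell$. By (G2), the
bottom row consists of $n$ elements of $\cn{Key}$ followed by elements of
$\cn{Pad}$, where $1\leq n<\ell$, and each column inherits its label from that
row. Finally, (G1)--(G4) and $\Rmc$ are universal and so hold in the component,
which gives the last assertion. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:force}]
(i) Let $o$ be $(\mu,n)$-verified, with a ladder $(y_{ij})$ of height $m$. Count
the triples $(i,j,X)$ with $i\leq n$, $j\leq m$,
$X\in\{\cn{E},\cn{W},\cn{N},\cn{S}\}$ and $y_{ij}\in[X]$. By (P1),
$y_{ij}\in\cert{E}$ iff $y_{i+1,j}\in\cert{W}$, and $y_{ij}\in\cert{N}$ iff
$y_{i,j+1}\in\cert{S}$. By (P2), $\cert{W}$ fails for $i=1$ and for $i=n+1$,
$\cert{S}$ fails for $j=1$, and $\cert{N}$ fails for $j=m$. The triples therefore
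come in pairs.

Each position other than $(1,1)$ holds a non-origin, and so contributes an even
number of triples by (P3). Hence $o\notin\cn{Odd}$. By Claim~1,
$o\notin\cert{U}$. The element $o$ is an origin in $\Sem_\mu$, and by (G4) it is
not in the other $\Sem$ name. For either $\mu$, the flattened axiom (O) now
gives $o\in\Rig$. Claim~2 applies, and the first row of the ladder shows that
the key is $n$.

(ii) Take an expansion witnessing $(n,\ell)\in\Sp_\mu$. Make all elements rigid,
and leave all $[X]$ and all roles other than $r,s$ empty. Then (R1), (R2) and
(O) hold, and the defect axioms, the parity axioms and (H) hold vacuously. No CI
mentions $\cn{Bit}$ or $\cn{Head}$. The rows and the left column show that $(1,1)$
is swept, and the first $n+1$ columns form an $n$-ladder. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:release}]
To \emph{release} a rigid component $Z$ is to remove its elements from $\Rig$ and
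to reinterpret the names $[X]$ on $Z$. This does not affect whether a CI holds
outside $Z$, since hidden names of other elements are inspected only along $r$-
and $s$-edges. Inside $Z$, it preserves (G1)--(G4) and $\Rmc$, and it makes (R1)
and (R2) vacuous. It also preserves (H), since elements of $Z$ have no
$h$-successors. So only the defect axioms, the parity axioms and (O) need to be
checked, and different components can be treated simultaneously. Names $[X]$
not mentioned below remain empty on $Z$.

\smallskip\noindent\emph{Step 1: components without a swept origin.}
On such a component $Z$, let $\pi=s^{-1}\circ r^{-1}\circ s\circ r$. This is a
partial injection, and $x$ commutes iff $\pi(x)=x$. The edges $\{x,\pi(x)\}$ with
$x\neq\pi(x)$ form disjoint paths and cycles, so $Z$ has a proper colouring with
colours $1,2,3$ for these edges. Release $Z$ as follows:
\begin{itemize}
\item $[\cn{K}_{c,0}]$ consists of the non-commuting elements of colour $c$;
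\item $[\cn{K}_{c,1}]$, $[\cn{K}_{c,2}]$, $[\cn{K}_{c,3}]$ are its images under
$r$, $s\circ r$, $r^{-1}\circ s\circ r$;
\item $\cert{V}$ consists of the elements that are not good;
\item $\cert{U}$ consists of the elements that are not swept.
\end{itemize}
The colouring gives (D3). An element that is not good is not in $\cn{Right}$.
Either it does not commute, and then it is in some $[\cn{K}_{c,0}]$, or its
$r$-successor is not good. This gives (D2). An element that is not swept is not
in $\cn{Top}$, and if it is good, then its $s$-successor is not swept. This gives
(D1). Every origin of $Z$ is in $\cert{U}$, so (O) holds. The parity axioms are
vacuous.

\smallskip\noindent\emph{Step 2: grids for the other semantics.}
By Claim~2, the remaining rigid components are grids. Consider one whose origin
is not in $\Sem_\mu$. If $\mu=\fin$, this is impossible: the origin is in no $[X]$
by (H), and $\Omega$ has become $\bot$, so (O) would fail. If $\mu=\all$, the
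origin is in $\Sem_\fin$ by (G4), and $\Omega$ has become $\top$. We can then
release the grid with all $[X]$ empty.

After Steps 1 and 2 we have a model $\Imc'$ of $\Omc^\mu$ whose rigid components
are all copies of grids $\Gmc(n,\ell)$ with $(n,\ell)\in\Sp_\mu$.

\smallskip\noindent\emph{Step 3: grids with key $n>k$.}
Let $Z$ be such a grid, with origin $o$ and side $\ell$. Let $H$ be the undirected
grid graph on its first $n$ columns. As $\ell>n>k$, every $B_t$ misses some row
and some column of $H$.

A set $F$ of edges of $H$ defines a way of releasing $Z$. Put an element in
$\cert{E}$, $\cert{W}$, $\cert{N}$ or $\cert{S}$ iff an edge of $F$ leaves it to
the right, to the left, upwards or downwards, respectively. Then (P1) and (P2)
hold, the defect axioms are vacuous, and $\cn{Odd}$ is the set $\partial F$ of
vertices of odd degree in $F$. Suppose that
$\partial F=\{o\}\mathbin{\triangle}\{v\}$, where $\triangle$ denotes symmetric
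difference. Then (P3) and (O), and hence all CIs, hold at every element of $Z$
other than $v$. This includes the case $v=o$.

We choose $F_t$ and $v_t$ such that $\partial F_t=\{o\}\mathbin{\triangle}\{v_t\}$
and the row of $H$ through $v_t$ misses $B_t$. Let $v_0$ lie in a row missing
$B_0$, and let $F_0$ be the edge set of a simple path in $H$ from $o$ to $v_0$.
Given $F_t$ and $v_t$, choose a column of $H$ missing $B_t$ and a row of $H$
missing $B_{t+1}$, and let $v_{t+1}$ be their common vertex. Let $Q$ be the edge
set of the path that goes from $v_t$ along its row to the chosen column, and then
along that column to $v_{t+1}$. Put $F_{t+1}=F_t\mathbin{\triangle}Q$. Then
$\partial F_{t+1}=\{o\}\mathbin{\triangle}\{v_{t+1}\}$. No vertex of the path is in
$B_t$, so $F_t$ and $F_{t+1}$ give the same labels to the elements of $B_t$.

\smallskip\noindent\emph{Conclusion.}
Let $\Imc_t$ be obtained from $\Imc'$ by releasing every grid with key larger than
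$k$ according to its own set $F_t$, and put $\Jmc_t=\Imc_t\langle B_t\rangle$. The
exceptional vertices $v_t$ are neither in $B_t$ nor in a rigid component of
$\Imc_t$, so they do not belong to $\Jmc_t$. By Lemma~\ref{lem:amalg}(i),
$\Jmc_t\models\Omc^\mu$. It consists of $B_t$ and at most $k$ grids, so it is
finite, and (a) and (b) hold by construction. All $\Imc_t$ have the same rigid
components with the same labels, and $\Imc_t$ and $\Imc_{t+1}$ agree on $B_t$.
This gives (c). \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:spectra}]
Write the configurations of $M_\mu$ as words over
$\Gamma\cup(Q_\mu\times\Gamma)$, where $\Gamma$ is its tape alphabet and $Q_\mu$
its set of states. Let halting configurations repeat. There is a function
$\delta$ that gives the next symbol of a cell from the current symbols of its
left neighbour, itself and its right neighbour. A missing neighbour is written
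$\#$ and treated as a cell without the head. Let $q_0$ be the initial state and
$\square$ the blank.

For each $\mu$, take a separate supply of fresh concept names
$J,J',C_u,L_u,R_u,T_u$, where $u$ ranges over the symbols. Let $\Rmc$ contain
\begin{gather*}
\cn{Left}\sqcap\cn{Bot}\sqcap\Sem_\mu\ISA J,\qquad
\exists r^-.J\ISA J',\qquad \exists r^-.J'\ISA J',\\
J\ISA C_{(q_0,1)},\qquad J'\sqcap\cn{Key}\ISA C_1,\qquad
J'\sqcap\cn{Pad}\ISA C_\square,\\
\exists r^-.C_u\ISA L_u,\qquad \exists r.C_u\ISA R_u,\qquad
\cn{Left}\ISA L_\#,\qquad \cn{Right}\ISA R_\#,\\
L_u\sqcap C_v\sqcap R_w\ISA T_{\delta(u,v,w)},\qquad \exists s^-.T_u\ISA C_u.
\end{gather*}
Add the \emph{halting CIs} $C_{(q,u)}\ISA\cn{Top}$ for halting states $q$, and
$C_{(q,u)}\ISA\lnot\cn{Top}$ for all other states. This TBox is admissible.

Consider $\Gmc(n,\ell)$ with $(1,1)\in\Sem_\mu$. During the first $\ell-1$ steps
on input $1^n$, the head stays in the first $\ell$ cells. By induction on $j$, the
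displayed CIs derive $C_u$ at $(i,j)$ exactly when cell $i$ holds $u$ after $j-1$
steps. Every expansion satisfying $\Rmc$ contains these facts. Since $\cn{Top}$ is
exactly row $\ell$, the halting CIs then force $M_\mu$ to halt after exactly
$\ell-1$ steps.

Conversely, suppose that $M_\mu$ halts on $1^n$ after exactly $\ell-1$ steps. Then
$n<\ell$, as $M_\mu$ is a clock. Let $\Sem_\mu=\{(1,1)\}$ and leave the other
$\Sem$ name empty. Let $\cn{D}$ be the diagonal and $\cn{D}'$ its image under $r$.
Give the fresh names the least extensions closed under the displayed CIs. No
name $C_u$ of the other machine is derived, and all of (G1)--(G4) and $\Rmc$ hold.
\qed
\end{proof}

\subsection*{Proofs for Section~\ref{sec:sas}}

\begin{proof}[of Theorem~\ref{thm:transfer}]
(i) For soundness, we show that whenever the algorithm reaches Line~2 with
$(\Jmc,\ud)$, some finite model $\Imc$ of $\Omc^\mu$ has (a copy of) $\Jmc$ as a
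closed substructure and contains a run from the initial state to $\ud$.
Initially, take $\Imc=\Jmc$. In Line~3, the substructure $\Jmc\langle\ud\rangle$ is
closed in $\Imc$. Use the guessed isomorphism to rename $\Jmc'$ so that $\ue=\ud$
and $\Jmc'$ meets $\Imc$ exactly in this substructure. By
Lemma~\ref{lem:amalg}(ii), the union is a model in which $\Imc$ and $\Jmc'$ are
closed substructures. Transitions are existential, so the old run persists and
extends to $\ue'$. If the algorithm returns \textsf{unsafe}, a formula $(\star)$
is thus satisfied in a finite model of $\Omc^\mu$. It is existential and has no
hidden names, so by Lemma~\ref{lem:flat}(ii) it is satisfied in a $\mu$-model of
$\Omc$.

For completeness, let $\ud^0,\dots,\ud^m$ satisfy $(\star)$ in a $\mu$-model, which
we expand by Lemma~\ref{lem:flat}(i). Let $B_0$ consist of $\ud^0$ and the values
of the individual names. For $t\geq1$, let $B_t$ consist of these values,
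$\ud^{t-1}$, $\ud^t$, and witnesses for the $t$-th transition. Each $B_t$ has at
most $k$ elements. Theorem~\ref{thm:release} gives models $\Jmc_t$, which are
small since $\ell\geq\sigma_\mu(k)$. By (a), the formula $\iota$, the $t$-th
transition and $\nu$ hold at the relevant tuples in $\Jmc_0$, $\Jmc_t$ and
$\Jmc_m$, respectively. By (c),
$\Jmc_t\langle\ud^t\rangle=\Jmc_{t+1}\langle\ud^t\rangle$. The algorithm can
therefore guess these models and return \textsf{unsafe}.

The algorithm stores two structures with at most $k\ell^2$ elements and
predicates of arity at most two. All its checks take polynomial space.
Savitch's theorem gives the deterministic bound.

(ii) We describe the instance as a nondeterministic program with finitely many
control locations. A location is encoded in binary by the membership of
dedicated artifact variables in $\cn{Bit}$. All variables start at $a$, so the
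initial code is zero. A transition tests the code by literals, and sets the next
code by choosing values $\uy$ that satisfy suitable $\cn{Bit}$ literals. Every run
of the resulting SAS is an execution of the program. The converse holds in
models where $\cn{Bit}$ is nonempty.

The subroutine $\textsc{Find}(x)$ chooses $x\in\Sem_\mu$ and performs two loops.
The first builds an $n$-ladder from $x$ row by row, keeping the current row in
$n+1$ variables. The second moves a variable $u$ along $s$, starting at $x$,
until $\cn{Top}(u)$ holds. Before each move, it checks with another variable that
$u$ is good, as in Example~\ref{ex:walk}. All guards are conjunctions of
equality-free literals. The subroutine can terminate with a given value of $x$
iff that value is $(\mu,n)$-verified.

The program keeps the state of $N$ in its control. It reads the $r$-path from $x$
to $\cn{Right}$ as a tape, with contents given by $\cn{Bit}$ and head position
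given by $\cn{Head}$. It first calls $\textsc{Find}(x)$ and walks along this path,
checking that it encodes the initial configuration. To simulate a step, it calls
$\textsc{Find}(z)$ and walks from $x$ and $z$ in lockstep until both walks reach
$\cn{Right}$ at the same time. During the walk, a finite automaton of size
polynomial in $N$ checks that the second tape results from the first by one step
of $N$, with the head staying on the tape, and determines the new state. The
program then copies $z$ to $x$. The formula $\nu$ states that the control is
between simulated steps and that the state of $N$ is accepting. This is a basic
instance, computable in polynomial time.

Suppose that it is $\mu$-unsafe. By Lemmas~\ref{lem:flat}(i)
and~\ref{lem:force}(i), each call of \textsc{Find} returns the origin of a rigid
grid $\Gmc(n,\ell)$ with $(n,\ell)\in\Sp_\mu$. Every walk from that origin reads
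the same bottom row. The lockstep walks force all these grids to have the same
side $\ell$. Hence $N$ accepts using only its first $\ell$ cells.

Conversely, suppose that $N$ accepts in this way and $(n,\ell)\in\Sp_\mu$. Take
one grid from Lemma~\ref{lem:force}(ii) for each configuration, with that
configuration on its bottom row. Form their disjoint union, and add an isolated
element in no concept name to interpret $a$, and an isolated element in
$\cn{Bit}$ only. This is a finite model of $\Omc^\mu$ in which the program reaches
$\nu$. By Lemma~\ref{lem:flat}(ii), the instance is $\mu$-unsafe. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
We choose a clock $M_\mu$ for each $\mu$ and take $\Rmc$ from
Lemma~\ref{lem:spectra}. Since $\Sp_\mu$ depends only on $M_\mu$, the two semantics
can be treated separately.

(i) We may assume that $X_\mu$ consists of positive integers. Let $M_\mu$ halt on
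$1^n$ iff $n\in X_\mu$. Apply Theorem~\ref{thm:transfer}(ii) to a machine $N$ that
accepts immediately. This computes from $n$ a basic instance that is
$\mu$-unsafe iff $n\in X_\mu$. In the other direction, given an instance of width
$k$, ask the oracle which $n\leq k$ are in $X_\mu$, and run $M_\mu$ on those
inputs. This computes the finite number $\sigma_\mu(k)$, and
Theorem~\ref{thm:transfer}(i) then decides the instance.

(ii) Write $\beta=\beta_\mu$. Let $M_\mu$ compute $\beta(n)$, count down from it,
and halt. For $n\geq2$, its running time lies between $\beta(n)$ and
$\beta(n)^{O(1)}$. Iterating $\beta(n)^2\leq\beta(n^c)$ shows that every fixed
polynomial in $\beta(n)$ is at most $\beta(n^d)$ for some $d$ and all $n\geq2$.

An instance of size $m$ has width $k=O(m)$. We compute
$\sigma_\mu(k)\leq\beta(k+1)^{O(1)}$ by running $M_\mu$ on all inputs up to $k$, and
apply Theorem~\ref{thm:transfer}(i). This takes space $\beta(m^d)$ for some $d$.

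For hardness, let $L\in\textsc{Space}[\beta]$. From a word $w$ we compute in
polynomial time a binary machine $N_w$ that writes an encoding of $w$ and accepts
iff $w\notin L$. For a constant $d$ depending only on $L$, it uses at most
$\beta(n)$ cells, where $n=(|w|+2)^d$. The unique $\ell$ with
$(n,\ell)\in\Sp_\mu$ exceeds $\beta(n)$. So the basic instance that
Theorem~\ref{thm:transfer}(ii) computes from $1^n$ and $N_w$ is safe iff $w\in L$.

For the final assertion, let $\Omc$ be any \ALCIN{} ontology. If $\mu=\fin$,
enumerate all finite models and runs. If $\mu=\all$, enumerate the formulas
$(\star)$. After its variables are replaced by fresh individual names, such a
formula is a Boolean combination of ground atoms. Together with $\Omc$, it
translates into two-variable logic with counting, with individual names
represented by singleton predicates. Satisfiability in that logic is
decidable~\cite{GOR97}. Both enumerations are uniform in $\Omc$. \qed
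\end{proof}

\begin{proof}[of Theorem~\ref{thm:meta}]
Let $W_e$ be the $e$-th r.e.\ set. The set
$\mathrm{Rec}=\{e\mid W_e\text{ is decidable}\}$ is $\Sigma^0_3$-complete under
many-one reductions~\cite{Soa87}. By the last assertion of
Theorem~\ref{thm:main}, an index of the set of $\mu$-unsafe instances can be
computed from $\Omc$. This reduces our set to $\mathrm{Rec}$. Conversely,
Theorem~\ref{thm:main}(i) computes from $e$ an admissible $\Rmc$ such that
$\Safe_\mu(\Omc_0\cup\Rmc)$ is Turing equivalent to $W_e$. This reduces
$\mathrm{Rec}$ to our set. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:nomc}]
Take the TBox constructed for Theorem~\ref{thm:main} with
$\beta_\all(n)=\beta_\fin(n)=n$. Then $\Safe_\all(\Omc)$ is \PSpace-complete, and
$\Sp_\all$ contains pairs $(n,\ell)$ with $\ell$ arbitrarily large. Fix such a
pair. Let $\chi$ be the constraint, in variables $x_{ij}$, consisting of
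$\Sem_\all(x_{11})$ and all equality-free literals true in $\Gmc(n,\ell)$. By
Lemma~\ref{lem:force}(ii), with an isolated element added for $a$, and
Lemma~\ref{lem:flat}(ii), the constraint $\chi$ is $\Omc$-satisfiable. Hence it
holds at some elements $d_{ij}$ of a model of $T$.

Let $\lambda_p(x)$ state that some $r$-path of length $p$ leads from $x$ to an
element of $\cn{Right}$. Clearly $d_{i1}$ satisfies $\lambda_{\ell-i}$. Suppose that
it satisfies $\lambda_p$ for some $p\neq\ell-i$. Then $\chi$, together with the
atoms of that path, is a $T$-satisfiable $\Sigma_\Omc$-constraint, and so it is
$\Omc$-satisfiable. In a model of $\Omc$, however, $\chi$ makes $x_{11}$
$(\all,n)$-verified. By Lemmas~\ref{lem:flat}(i) and~\ref{lem:force}(i), the
elements $x_{11},\dots,x_{\ell1}$ then form the bottom row of a rigid grid. The
only $r$-path from $x_{i1}$ to $\cn{Right}$ has length $\ell-i$, a contradiction.

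Thus $\lambda_0,\dots,\lambda_{\ell-1}$ are pairwise inequivalent modulo $T$. As
$\ell$ is arbitrarily large, so are all the $\lambda_p$.

A model completion $T^*$ of $T$ would have the same satisfiable constraints as
$T$, so this conclusion would apply to $T^*$ as well. But in a finite
function-free signature there are only finitely many quantifier-free formulas
in one variable up to equivalence. This contradicts quantifier elimination for
$T^*$. \qed
\end{proof}

\begin{proof}[of Remark~\ref{rem:alci}]
Let $\Omc$ have no number restrictions. The \emph{type} of an element is the set
of subconcepts of the TBox that it satisfies. Introduce a hidden name for each
complex subconcept. Require that the ABox hold, that the names of each element
form a type realised in some model of the TBox, and that $R(d,e)$ and $C(e)$
imply $(\exists R.C)(d)$ for each subconcept $\exists R.C$. Every model of $\Omc$
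expands to a model of these requirements.

Conversely, take a finite model of the requirements. For each element $d$, add a
disjoint finite model of the TBox with an element $d'$ of the same type, which
exists by the finite model property of $\mathcal{ALCI}$. Join $d$ to every
neighbour of $d'$ by the same roles. By induction on concepts, every element has
its prescribed type, so this extension is a finite model of $\Omc$.

The requirements concern single elements and single edges, so they are preserved
by substructures and by unions over a common substructure. Run Algorithm~1 on
their models, with $\ell=1$ and no rigid elements. It is sound for finite models
by the amalgamation argument of Theorem~\ref{thm:transfer}(i). It is complete for
all models, because it can guess the substructures on the sets $B_t$. The two
safety problems therefore coincide and are in \PSpace. \qed
\end{proof}

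\end{document}
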